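# Error Bounds without Detailed Balance for Simulated Annealing with Submodular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis algorithm generally loses detailed balance when it is given inexact changes in energy. We bound the resulting damage for submodular energies on $N$ binary variables, a class that contains all Ising ferromagnets, under single-variable moves at any fixed temperature. To first order, no pattern of errors moves the equilibrium distribution further in $\chi^2$ distance than a uniform external field of the same size. Let $\epsilon$ be the relative error in the transition probabilities and $P_{\min}$ the smallest Boltzmann probability. When $\epsilon N\log(1/P_{\min})$ is small, every state probability has relative error at most of that order, however slowly the chain mixes. An example with unequal proposal probabilities shows that this is optimal. A $\chi^2$ bound of the same order as for a uniform field persists for $\epsilon$ up to order $1/(N\log(N\tau))$, where $\tau$ is the relaxation time of the exact chain.

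**Keywords:** Simulated annealing; Metropolis algorithm; perturbation bounds; submodular functions.

Simulated annealing runs faster if the change in energy, $\Delta E$, may be evaluated inexactly. Durand and White [9] studied the price of this shortcut. Their theorem says that errors of size at most $\delta$, at temperature $T$, change each equilibrium probability by a factor of at most $e^{2d\delta/T}$, where $d$ is the diameter of the state space. The bound does not involve the rate of mixing, which is often exponentially slow at low temperature. Its proof, however, takes the perturbed chain to be in detailed balance. General errors drive currents around the cycles of the state space, and the bound can then fail badly.

Is there a natural class of energies, slowly mixing ones included, for which a bound of this kind holds for all errors? If so, which error does the most harm? We answer both questions for submodular energies. For small errors, the role of the diameter is played by $N\log(1/P_{\min})$, and the worst error in the $\chi^2$ sense is a uniform field. Submodularity lets us represent the first-order effect of any error as a martingale transform of the effect of that field.

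Section 1 defines the exact algorithm. Section 2 defines the errors and reviews earlier work. Section 3 proves the bounds, gives examples that limit their improvement, and discusses what remains open.

## 1 Serial Annealing with Submodular Costs

The state space $S\subseteq\{0,1\}^N$ has at least two elements and is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. A move flips one variable, and we require that moves connect $S$. Throughout, the energy is *submodular*:

$$E(x\wedge y)+E(x\vee y)\le E(x)+E(y). \tag{1}$$

The basic example is $S=\{0,1\}^N$, of diameter $N$, with

$$E(x)=\sum_{i<k}w_{ik}\,\mathbf 1[x_i\ne x_k]+\sum_i g_ix_i,\qquad w_{ik}\ge0 .$$

This is the cost of partitioning a graph whose vertices have preferred sides. It is also the Ising ferromagnet in an arbitrary field. The penalty for unbalanced partitions used in [9] is not submodular and is not covered here.

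The algorithm proposes variable $i$ with probability $q_i>0$, where $\sum_iq_i=1$, and rejects any flip that leaves $S$. We let proposals arrive in a Poisson stream of rate one, which does not affect equilibrium. If $x,y\in S$ differ only in variable $i$, the rate from $x$ to $y$ is

$$r(x,y)=q_i\min\big(1,e^{-(E(y)-E(x))/T}\big).$$

This chain is reversible for the Boltzmann distribution $P(x)\propto e^{-E(x)/T}$. Let $L$ be its generator, $K_t=e^{tL}$ its semigroup, and $\tau\ge1/2$ its inverse spectral gap. Inner products and norms $\|f\|_p$ of functions on $S$ are taken with respect to $P$.

Our bounds depend on the fluctuations of $M(x)=\sum_i x_i$. Put

$$\sigma_p=\min_{\kappa\in\mathbb R}\|M-\kappa\|_p\le N/2 .$$

Then $\sigma=\sigma_2$ is the standard deviation of $M$. The Poincaré inequality gives $\sigma^2\le\tau$, and at low temperature $\tau$ can be exponentially larger than $\sigma^2$.

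## 2 Annealing with Inexact Changes in Energy

The perturbed algorithm makes the same moves at rates $r'(x,y)=(1+b(x,y))\,r(x,y)\ge0$. We say that it has *error level* $\epsilon$ if, for every move,

$$|b(x,y)|\le\epsilon\quad\text{and}\quad|b(x,y)-b(y,x)|\le\epsilon. \tag{2}$$

The errors may depend on the whole state. The perturbed chain need not be reversible or monotone. When $\epsilon<1$ it has a unique equilibrium distribution, $P'$.

Errors of size at most $\delta$ in $\Delta E$ have level $\epsilon=e^{\delta/T}-1$. The first condition in (2) follows from [9, Theorem 1], which gives $e^{-\delta/T}\le1+b\le e^{\delta/T}$. For the second, $b(x,y)-b(y,x)$ is largest when the two errors are $-\delta$ and $+\delta$. In that case $1+b(y,x)=e^{-\delta/T}(1+b(x,y))$, so the difference is at most $\epsilon$. Since (2) is convex, random errors are included. We call the special error that replaces $E$ by $E-\delta M$ a *uniform field*.

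For general chains, O'Cinneide [17] bounds the relative error in each state probability by $O(\epsilon|S|)$ when $\epsilon|S|$ is small. The path bounds of Maes and Netočný [14] replace $|S|$ by the length of a longest self-avoiding path. Both quantities are exponential on the cube, and Owen and Horowitz [18] exhibit exponential sensitivity in systems of binary sites. Thiede, Van Koten and Weare [19] give sharp entrywise bounds in terms of hitting probabilities, which must then be estimated for the chain at hand.

A second group of results rests on mixing. Classical total variation bounds are linear in the mixing time [15]. Lin, Smith and Zhao [13] obtain a square-root dependence under entropy factorization conditions, such as those implied by strong spatial mixing. The analyses of asynchronous Gibbs sampling in [7, 8] assume bounded influences or Dobrushin's condition.

For ferromagnets, Crawford and De Roeck [6] prove stability of the uniqueness regime under irreversible perturbations. At any temperature, Holley's monotone coupling [11] places $P'$ between two Boltzmann distributions with opposite uniform fields. To first order this bounds the total variation distance by $O(\epsilon\sigma^2)$. It does not bound the relative error of rare events that are not monotone, such as most single states. We obtain such relative bounds, and we replace $\sigma^2$ by the optimal $\sigma$.

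Two of our tools have clear antecedents. Helffer and Sjöstrand [10] used a maximum principle for a Laplacian on one-forms to study ferromagnets with continuous spins, and Theorem 1 is a discrete counterpart. Weights on the squares of a graph also appear in discrete Bochner formulas [4, 12]. The martingale estimate in Theorem 2(a) applies Burkholder's inequality [5, 20] in the manner of Bañuelos and Bogdan [2].

## 3 Impact of Error

We first express an error as a current on the edges of the state space. We then show that any such current evolves under a semigroup with nonnegative entries, so that it stays dominated by the current of a uniform field.

### 3.1 Errors as Currents

Direct each edge $a=(a^-,a^+)$ of the move graph upward, so that $a^-<a^+$, and give it the conductance $c_a=P(a^-)\,r(a^-,a^+)$. Inner products and norms of functions on edges use the weights $c_a$. Define

$$\nabla f(a)=f(a^+)-f(a^-),\qquad \nabla^*\omega(x)=\frac1{P(x)}\Big(\sum_{a^+=x}c_a\omega(a)-\sum_{a^-=x}c_a\omega(a)\Big).$$

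These operators are adjoint, $-L=\nabla^*\nabla$, and $\nabla M=1$.

If the perturbed chain has distribution $h_tP$ at time $t$, its forward equation is

$$\partial_th_t=Lh_t+\nabla^*J(h_t),\qquad J(h)(a)=b(a^-,a^+)h(a^-)-b(a^+,a^-)h(a^+). \tag{3}$$

The conductances at $x$ sum to at most $P(x)$. Together with (2), this gives, for $1\le p\le\infty$,

$$\|\nabla f\|_p\le2\|f\|_p,\qquad\|J(f)\|_p\le2\epsilon\|f\|_p,\qquad\|\nabla^*J(f)\|_1\le2\epsilon\|f\|_1 . \tag{4}$$

Since $|J(1)|\le\epsilon$, we also have

$$\|J(h)\|_p\le\epsilon\,(1+2\|h-1\|_p). \tag{5}$$

Define the response to a current $j$ by

$$R_\Theta j=\int_0^{2\Theta}K_t\nabla^*j\,dt .$$

At equilibrium, with $h=P'/P$, Equation 3 reads $\nabla^*J(h)=-Lh$. Therefore

$$h-K_{2\Theta}h=R_\Theta J(h). \tag{6}$$

### 3.2 The Evolution of a Current

**Theorem 1** *If $E$ is submodular, there is a semigroup $(Q_t)$ of self-adjoint operators on edge functions whose matrices have nonnegative entries and which satisfies $Q_t\nabla=\nabla K_t$.*

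**Proof:** Consider a square of moves with corners $x<y,y'<z$ in $S$. At each corner $v$, let $\gamma_v$ be the product of the conductances of the two sides that meet there, divided by $P(v)$. By (1), $r(x,y')\le r(y,z)$ and $r(z,y')\le r(y,x)$. Hence

$$\gamma_x=c_{xy}\,r(x,y')\le c_{xy}\,r(y,z)=\gamma_y,\qquad \gamma_z=c_{yz}\,r(z,y')\le c_{yz}\,r(y,x)=\gamma_y .$$

The same holds with $y$ and $y'$ exchanged. So the weight $w=\max(\gamma_x,\gamma_z)$ is at most $\min(\gamma_y,\gamma_{y'})$.

Let $H$ be the self-adjoint operator defined by

$$\langle\omega,H\omega\rangle=\|\nabla^*\omega\|_2^2+\sum_{\text{squares}}w\,\big(\omega(xy)+\omega(yz)-\omega(xy')-\omega(y'z)\big)^2 .$$

Each bracket vanishes on gradients, so $H\nabla=\nabla\nabla^*\nabla=-\nabla L$.

Two distinct edges $a,a'$ lie in at most one common square. The coefficient of $2\omega(a)\omega(a')$ in the quadratic form falls into one of three cases.

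In the *first case*, the edges share their lower end or share their upper end. Call this end $v$. Since $S$ is closed under $\vee$ and $\wedge$, the edges span a square. The coefficient is $\gamma_v-w\le0$.

In the *second case*, the upper end $v$ of one edge is the lower end of the other. If they lie in a square, the coefficient is $w-\gamma_v\le0$. Otherwise it is $-c_ac_{a'}/P(v)$.

In the *third case*, the edges are disjoint. The coefficient is $-w$ if they are opposite sides of a square, and zero otherwise.

Thus the off-diagonal entries of $H$ are nonpositive, and $Q_t=e^{-tH}$ has all the required properties. □

The constant current evolves as $m_t=Q_t1=\nabla K_tM$. It satisfies

$$0\le m_t\le N,\qquad\int_0^\infty\|m_t\|_1\,dt=\int_0^\infty\langle M,-LK_tM\rangle\,dt=\sigma^2. \tag{7}$$

### 3.3 Bounds on the Response to a Current

**Theorem 2** *Let $E$ be submodular, $2\le p<\infty$ and $\Theta>0$. Every edge function $j$ satisfies*

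$$\begin{aligned}
\text{(a)}\quad&\|R_\Theta j\|_p\le(p-1)\,\sigma_p\,\|j\|_\infty,\\
\text{(b)}\quad&\|R_\Theta j\|_2\le\sigma^{1-2/p}\,(2N\Theta)^{1/p}\,\|j\|_p,\\
\text{(c)}\quad&\|R_\Theta j\|_p\le7pN\,(2\Theta^2)^{1/p}\,\|j\|_p\qquad\text{if }\Theta\ge1 .
\end{aligned}$$

*Part (a) also holds when $j$ depends measurably on the variable of integration, with the supremum taken over that variable as well.*

**Proof:** Let $p'=p/(p-1)$, take $f$ with $\|f\|_{p'}=1$, and put $j_t=Q_tj$. By Theorem 1,

$$\langle R_\Theta j,f\rangle=2\int_0^\Theta\langle j,\nabla K_{2t}f\rangle\,dt=2\int_0^\Theta\langle j_t,\nabla K_tf\rangle\,dt. \tag{8}$$

Run the exact chain $X_u$, $0\le u\le\Theta$, from $P$. The processes

$$F_u=K_{\Theta-u}f(X_u),\qquad G_u=K_{\Theta-u}M(X_u)$$

are martingales. Let $Z$ be the compensated sum of the following jumps: when $X$ crosses an edge $a$ at time $u$, $Z$ jumps by $\pm j_{\Theta-u}(a)$, with the plus sign for an upward crossing. Thus $Z$ is a martingale of finite variation with $Z_0=0$. Edge $a$ is crossed at mean rate $2c_a$, so (8) becomes

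$$\langle R_\Theta j,f\rangle=\mathbb E\sum_u\Delta Z_u\Delta F_u=\mathbb E\,[Z_\Theta f(X_\Theta)]. \tag{9}$$

We use the following form of the Burkholder–Wang inequality [5, 20]. If $Z$ and $Y$ are martingales of finite variation, $Z_0=0$, and $|\Delta Z_u|\le|\Delta Y_u|$ for all $u$, then $\|Z_\Theta\|_p\le(p-1)\|Y_\Theta\|_p$ for $p\ge2$.

*Part (a).* Positivity of $Q_t$ gives $|j_t|\le\|j\|_\infty m_t$. The jumps of $G$ are $\pm m_{\Theta-u}(a)$, so the inequality applies with $Y=\|j\|_\infty(G-\kappa)$. Since $G_\Theta=M(X_\Theta)$, we obtain $\|Z_\Theta\|_p\le(p-1)\sigma_p\|j\|_\infty$. Equation 9 and Hölder's inequality give (a). For a time-dependent current $j^{(t)}$, use $j_t=Q_tj^{(2t)}$ in the same argument.

*Part (b).* Equation 9 holds for every $f$, so $\|R_\Theta j\|_2^2\le\mathbb EZ_\Theta^2$. Symmetry and positivity give $\langle j,Q_tj\rangle\le\langle j^2,m_t\rangle$. Hence

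$$\mathbb EZ_\Theta^2=2\int_0^\Theta\|j_t\|_2^2\,dt=\int_0^{2\Theta}\langle j,Q_tj\rangle\,dt\le\langle j^2,\bar m\rangle,\qquad\bar m=\int_0^{2\Theta}m_t\,dt .$$

By Hölder's inequality, $\langle j^2,\bar m\rangle\le\|j\|_p^2\,\|\bar m\|_\infty^{2/p}\,\|\bar m\|_1^{1-2/p}$. By (7), $\|\bar m\|_\infty\le2N\Theta$ and $\|\bar m\|_1\le\sigma^2$.

*Part (c).* Put $k_t=Q_t(|j|^p)$. Hölder's inequality for the rows of $Q_t$, and then self-adjointness, give

$$|j_t|\le m_t^{1-1/p}k_t^{1/p},\qquad\|k_t\|_1=\langle|j|^p,m_t\rangle\le N\|j\|_p^p. \tag{10}$$

Set $\eta=N/\Theta$. We divide (8) into three pieces.

The first piece comes from the pairs $(t,a)$ with $m_t(a)<\eta$. By (4), $\|\nabla K_tf\|_{p'}\le2$. By (10), this piece is therefore at most

$$2\Theta\cdot\eta^{1-1/p}N^{1/p}\|j\|_p\cdot2=4N\Theta^{1/p}\|j\|_p .$$

For the rest, let $\rho_t(a)=|j_t(a)|/m_t(a)$ where $m_t(a)\ge\eta$, and let $\rho_t(a)=0$ elsewhere. Call $\rho_{\Theta-u}(a)$ the *ratio* of a jump across $a$ at time $u$. Let $U_u$ be the largest ratio seen up to time $u$, with $U_0=0$. By (10), $\rho_t^p\le k_t/\eta$. Bounding the maximum by the sum over all jumps, we get

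$$\mathbb EU_\Theta^p\le\frac2\eta\int_0^\Theta\|k_t\|_1\,dt\le2\Theta^2\|j\|_p^p. \tag{11}$$

We split the jumps with $m_{\Theta-u}(a)\ge\eta$ as in the Davis decomposition of a martingale.

The second piece comes from jumps whose ratio exceeds $2U_{u-}$. These ratios at least double from one such jump to the next, so they sum to at most $2U_\Theta$. The corresponding values of $|\Delta Z_u|$ sum to at most $2NU_\Theta$. Also $|\Delta F_u|\le2\sup|F|$, and Doob's inequality gives $\|\sup|F|\|_{p'}\le p$. This piece is therefore at most $4pN\|U_\Theta\|_p$.

The third piece comes from jumps whose ratio is at most $2U_{u-}$. For each edge this condition is predictable. So the compensated sum $Z'$ of these jumps is a martingale, and the piece equals $\mathbb E[Z'_\Theta f(X_\Theta)]$. The jumps of $Z'$ are dominated by those of the martingale $Y_u=2\int_0^uU_{v-}\,dG_v$. Since $U$ is a nondecreasing step process and $0\le G\le N$,

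$$|Y_\Theta|=2\Big|\sum_v\Delta U_v\,(G_\Theta-G_v)\Big|\le2NU_\Theta .$$

By the Burkholder–Wang inequality, this piece is at most $2(p-1)N\|U_\Theta\|_p$.

Adding the pieces and using (11) gives $(6p+2)N(2\Theta^2)^{1/p}\|j\|_p$, which proves (c). □

### 3.4 Bounds on the Probability of Each State

The next theorem makes no assumption about mixing.

**Theorem 3** *Let $E$ be submodular and let the error level $\epsilon$ satisfy*

$$\theta:=e\,\epsilon N\big(1+\log(1/P_{\min})\big)<1 .$$

*Then every nonempty $A\subseteq S$, and in particular every single state, satisfies*

$$\left|\frac{P'(A)}{P(A)}-1\right|\le\frac{e\,\epsilon N}{2(1-\theta)}\Big(1+\log\frac1{P(A)}\Big). \tag{12}$$

*Moreover, $\|P'/P-1\|_2\le\epsilon\sigma/(1-\theta)$.*

**Proof:** Let $h=P'/P$ and $j=J(h)$. Letting $\Theta\to\infty$ in (6) and using Theorem 2(a), we get

$$\|h-1\|_p\le(p-1)\sigma_p\|j\|_\infty. \tag{13}$$

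Take $p=2+\log(1/P(A))$, so that $P(A)^{-1/p}\le e$. Hölder's inequality gives

$$\left|\frac{P'(A)}{P(A)}-1\right|\le P(A)^{-1/p}\|h-1\|_p\le\frac{eN}2\Big(1+\log\frac1{P(A)}\Big)\|j\|_\infty .$$

Apply this to single states and substitute in (5). The result is $\|j\|_\infty\le\epsilon+\theta\|j\|_\infty$, so $\|j\|_\infty\le\epsilon/(1-\theta)$. This proves (12). The last assertion is (13) with $p=2$. □

Note that $\log(1/P_{\min})\le N\log2+(\max E-\min E)/T$. If this is polynomial in $N$, then $O(\log N)$ bits of $\Delta E/T$ suffice to make every equilibrium probability correct to within one percent.

The quantity $\|P'/P-1\|_2^2$ is the $\chi^2$ divergence of $P'$ from $P$. Its worst case can now be identified.

**Corollary 1** *Fix a submodular $E$ and a temperature $T$. With the supremum taken over all errors of size at most $\delta$ in $\Delta E$,*

$$\sup\|P'/P-1\|_2=\sigma\delta/T+O(\delta^2)\qquad(\delta\to0),$$

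*and a uniform field attains the leading term.*

**Proof:** Theorem 3 gives the upper bound. For a uniform field,

$$P'/P=e^{\delta M/T}\big/\mathbb E_Pe^{\delta M/T}=1+(\delta/T)(M-\mathbb E_PM)+O(\delta^2).\qquad\square$$

### 3.5 Larger Errors

For bounded interactions on a sparse graph, Theorem 3 requires $\epsilon$ of order $N^{-2}$ or less. Much larger errors can be allowed, at the cost of a logarithm of the relaxation time.

**Theorem 4** *Let $E$ be submodular, and suppose that $0<700\,\epsilon N\max\{2,\log(2N\tau)\}\le1$. Then*

$$\|P'/P-1\|_2\le7\epsilon\max(1,\sigma),$$

*and $P'(A)\le\frac32P(A)^{1-700\epsilon N}$ for every $A\subseteq S$.*

**Proof:** Let $h=P'/P$, $j=J(h)$ and $p=1/(700\epsilon N)$. Then $p\ge2$ and $p\ge\log(2N\tau)$.

First take $\Theta=p\tau\ge1$. The operator $f\mapsto K_tf-\mathbb E_Pf$ has norm at most $e^{-t/\tau}$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation,

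$$\|K_{2\Theta}h-1\|_p\le2e^{-4}\|h-1\|_p .$$

Also $(2\Theta^2)^{1/p}\le(2p^2)^{1/p}e^2\le21$. So (6), Theorem 2(c) and (5) give

$$\|h-1\|_p\le175\,pN\|j\|_p\le\tfrac14\,(1+2\|h-1\|_p).$$

Hence $\|h-1\|_p\le1/2$ and $\|j\|_p\le2\epsilon$. The bound on $P'(A)$ follows from $P'(A)\le\|h\|_pP(A)^{1-1/p}$.

Now take $\Theta=\tau$ in (6) and apply Theorem 2(b):

$$(1-e^{-2})\|h-1\|_2\le\sigma^{1-2/p}(2N\tau)^{1/p}\cdot2\epsilon\le2e\,\epsilon\max(1,\sigma).\qquad\square$$

Whenever $\tau$ is polynomial in $N$, of whatever degree, errors of level $o(1/(N\log N))$ are therefore harmless. This is within a logarithm of the tolerance predicted by the diameter bound of [9].

Theorem 4 is also useful when mixing is slow. Consider the zero-field Ising model on a square box at a fixed low temperature, with uniform proposals. Here $\log\tau=O(\sqrt N)$ [3], so $\epsilon=o(N^{-3/2})$ suffices. The coupling bound of Section 2 needs $\epsilon=o(N^{-2})$, and bounds involving a power of $\tau$ need superpolynomially small errors.

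By the Cauchy–Schwarz inequality, Theorem 4 also controls averages.

**Corollary 2** *Under the hypotheses of Theorem 4, the equilibrium mean of any function of the state, including the energy, changes by at most $7\epsilon\max(1,\sigma)$ times its standard deviation under $P$.*

### 3.6 Runs of Finite Length

When $\tau$ is enormous, the behavior over the actual length of a run matters more than the limit. In the next theorem the errors may vary with time. They may also depend on the history of the run, because conditioning the rates on the current state preserves both (2) and (3).

**Theorem 5** *Let $E$ be submodular. Start the exact algorithm and one with error level $\epsilon$ from the same distribution, which is at most $WP$ pointwise. For all $t\ge0$ and $p\ge2$, the total variation distance between their distributions at time $t$ is at most*

$$2W\epsilon\sigma+\epsilon t\,\big(4W\epsilon(p-1)\sigma_p\big)^p .$$

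**Proof:** Let $g_t$ and $h_t$ be the exact and perturbed densities. Then $0\le g_t\le W$, and $W\ge1$. Let $\phi(v)=\max(-1,\min(1,v))$, and solve the Lipschitz differential equation

$$\partial_tv_t=Lv_t+\nabla^*J\big(g_t+\phi(v_t)\big),\qquad v_0=0 .$$

The current in this equation is bounded by $4W\epsilon$. Duhamel's formula and the time-dependent form of Theorem 2(a) give

$$\|v_t\|_2\le4W\epsilon\sigma,\qquad\|v_t\|_p\le4W\epsilon(p-1)\sigma_p .$$

The remainder $y_t=h_t-g_t-v_t$ starts at zero and satisfies

$$\partial_ty_t=Ly_t+\nabla^*J(y_t)+\nabla^*J\big(v_t-\phi(v_t)\big).$$

The first two terms on the right generate the perturbed Markov evolution, which does not increase the $L^1$ norm. Since $|v-\phi(v)|\le|v|^p$, the last bound in (4) gives

$$\|y_t\|_1\le2\epsilon\int_0^t\|v_u\|_p^p\,du .$$

The total variation distance is at most $(\|v_t\|_2+\|y_t\|_1)/2$. □

For $t\ge2$ and bounded $W$, take $p$ to be the least even integer that is at least $2+\log t$. The distance is then $O(\epsilon(1+\sigma))$ whenever $\epsilon N\log t$ is small enough. For the zero-field Ising ferromagnet on any graph, Newman's inequality [16] gives $\sigma_p\le\sqrt p\,\sigma$ for even $p$. There it suffices that $\epsilon\sigma(\log t)^{3/2}$ be small.

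### 3.7 Limits on Improvement

Theorem 3 cannot be improved to the diameter bound, even for a ferromagnet on a tree.

**Theorem 6** *There is a constant $c>0$ with the following property. For every odd $N\ge3$ and $0<\delta\le T/N$, there are an Ising ferromagnet with external fields on a star, with $\log(1/P_{\min})=O(N)$, proposal probabilities $q_i$, and errors of size at most $\delta$, such that some state $s$ has*

$$P'(s)\ge e^{cN^2\delta/T}P(s).$$

**Proof:** Write $N=2n+1$ and $\zeta=\delta/T$. The variables are a hub $z$, leaves $x_1,\dots,x_n$ and switches $y_1,\dots,y_n$. Let $y_k^*=k\bmod2$, and define

$$\frac{E}{T\log2}=\sum_i\mathbf 1[x_i\ne z]+\sum_k\mathbf 1[y_k=y_k^*]\,\big(1+\mathbf 1[z\ne y_k^*]\big).$$

Each term is a submodular function of two variables, and $\log(1/P_{\min})=O(N)$.

Let $B_k$ be the set of states in which $k$ is the largest index with $y_k\ne y_k^*$. In $B_k$, evaluate leaf moves using the energy $E-\delta\,\#\{i:x_i=y_k^*\}$. Evaluate all other moves exactly. The moves inside $B_k$ then form the exact Metropolis chain for this modified energy. Let $\alpha_k(\zeta)$ be its equilibrium probability that $z=y_k^*$.

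Summing over the leaves and the switches gives

$$\frac{\alpha_k(\zeta)}{1-\alpha_k(\zeta)}=\beta_k\left(\frac{e^\zeta+1/2}{1+e^\zeta/2}\right)^n .$$

Here $\beta_k$ is a product of alternating factors $(6/5)^{\pm1}$, from the switches below $k$, and alternating factors $2^{\pm1}$, from those above $k$. Thus $5/12\le\beta_k\le12/5$. The logarithm of the bracket lies between $\zeta/4$ and $\zeta$. Since $n\zeta\le1$, there is an absolute constant $c_1>0$ with

$$\alpha_k(\zeta)-\alpha_k(0)\ge c_1n\zeta .$$

Now let the proposal probability of $y_n$ tend to zero, keeping the ratios of the others fixed. Any limit of $P'$ is a mixture of the internal equilibria on $B_n$ and on $\{y_n=y_n^*\}$. A flip of $y_n$ away from $y_n^*$ is always accepted. The reverse flip has mean acceptance probability $(1+\alpha_n)/4$. Balancing these two flows shows that $\{y_n=y_n^*\}$ has limiting probability $(1+\alpha_n)/(5+\alpha_n)$.

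Repeat the argument inside this set with $y_{n-1}$, then with $y_{n-2}$, and so on. In the iterated limit,

$$P'(y=y^*)\longrightarrow\prod_{k=1}^n\frac{1+\alpha_k(\zeta)}{5+\alpha_k(\zeta)} .$$

At $\zeta=0$ the product equals $P(y=y^*)$, because $P$ does not depend on the proposal probabilities. The derivative of $\log((1+\alpha)/(5+\alpha))$ is at least $1/3$ on $[0,1]$. So the limiting ratio $P'(y=y^*)/P(y=y^*)$ is at least $e^{c_1n^2\zeta/3}$. For suitable positive proposal probabilities the ratio is at least $e^{c_1n^2\zeta/4}$, and some state with $y=y^*$ has a ratio at least as large. □

Submodularity cannot simply be dropped either. The cube contains an induced path $s_0,\dots,s_m$ with $m$ of order $2^N$ [1]. Use uniform proposals, and set $E=0$ on the path and $E=CNT$ elsewhere. Give forward steps along the path the error $-T/m$ and backward steps the error $+T/m$.

If moves off the path were forbidden, the equilibrium would be proportional to $e^{k/m}$ at $s_k$, and $s_0$ would be reached from any state in expected time $2^{O(N)}$. These moves have total rate at most $e^{-CN}$, so allowing them changes the equilibrium by at most $2^{O(N)}e^{-CN}$. For a large constant $C$ we get $P'(s_m)\ge2P'(s_0)$. Yet $P(s_m)=P(s_0)$, $\epsilon=O(2^{-N})$ and $\log(1/P_{\min})=O(N)$.

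### 3.8 Discussion

All of our results concern a fixed temperature, and they say nothing about the choice of a cooling schedule. They also require small relative errors in the rates. A stale read in a parallel implementation may cause a large error in one move. Such errors are covered only when the averaged transition probabilities, as in Equation 6 of [9], satisfy (2).

Three questions remain open. We do not know whether the factor $\log(N\tau)$ in the hypothesis of Theorem 4 is needed. We do not know whether $\log(1/P_{\min})$ in Theorem 3 can always be replaced by a multiple of $N$, which would give an amplification of order $N^2$ for all weights and temperatures. Finally, Theorem 6 uses very unequal proposal probabilities, and a smaller amplification may hold for bounded weights with uniform proposals.

## 4 Conclusion

For submodular costs, the equilibrium of an inexact annealing algorithm can be controlled without assuming detailed balance. Sufficiently small errors are amplified in each state probability by a factor of order at most $N\log(1/P_{\min})$, and this order is attained. In $\chi^2$ distance the worst first-order error is a uniform field. A bound of the same order holds over a range of errors that shrinks only logarithmically with the relaxation time. For these problems, slow mixing does not force high precision in $\Delta E$.

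## References

[1] H. L. Abbott and M. Katchalski. On the snake in the box problem. *Journal of Combinatorial Theory, Series B*, 45:13–24, 1988.

[2] R. Bañuelos and K. Bogdan. Lévy processes and Fourier multipliers. *Journal of Functional Analysis*, 250:197–213, 2007.

[3] N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131:311–340, 2005.

[4] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232:222–258, 2006.

[5] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12:647–702, 1984.

[6] N. Crawford and W. De Roeck. Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-equilibrium perturbations. arXiv:1612.02620, 2016.

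[7] C. Daskalakis, N. Dikkala, and S. Jayanti. HOGWILD!-Gibbs can be PanAccurate. arXiv:1811.10581, 2018.

[8] C. De Sa, K. Olukotun, and C. Ré. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. arXiv:1602.07415, 2016.

[9] M. D. Durand and S. R. White. Trading accuracy for speed in parallel simulated annealing with simultaneous moves. Manuscript, May 1999.

[10] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74:349–409, 1994.

[11] R. Holley. Remarks on the FKG inequalities. *Communications in Mathematical Physics*, 36:227–231, 1974.

[12] J. Jost and F. Münch. Characterizations of Forman curvature. arXiv:2110.04554, 2021.

[13] N. Lin, A. Smith, and Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

[14] C. Maes and K. Netočný. Heat bounds and the blowtorch theorem. *Annales Henri Poincaré*, 14:1193–1202, 2013.

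[15] A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42:1003–1014, 2005.

[16] C. M. Newman. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Communications in Mathematical Physics*, 41:1–9, 1975.

[17] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[18] J. A. Owen and J. M. Horowitz. Size limits the sensitivity of kinetic schemes. *Nature Communications*, 14:1280, 2023.

[19] E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36:917–941, 2015.

[20] G. Wang. Differential subordination and strong differential subordination for continuous-time martingales and related sharp inequalities. *Annals of Probability*, 23:522–551, 1995.
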